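# Capacitated Facility Location and Production Planning: Constant-Factor Approximations for Ordered Facilities and Splittable Demands

Claude

*Autonomous unpublished manuscript*

**We study a metric facility location problem in which facilities are opened once and then produce and store a product over many periods under hard capacities. Demands are arbitrary and may be split differently in each period. We give a 160-approximation algorithm when production and holding costs are convex and piecewise linear and the facilities are ordered: of any two, one has at least the capacities and at most the operating costs of the other in every period. Opening costs are arbitrary and no capacity is violated. We also give a 350-approximation algorithm for setup costs, and for any concave piecewise linear production cost, when that cost is common to all facilities and periods, capacities are constant over time, and storage is unlimited at common linear rates. If the ordering is dropped, or if customers must be split in the same proportions in all periods, no constant factor is possible unless P = NP. The main tool is a cutting plane obtained by truncating the dual prices of a production plan.**

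**Keywords:** facility location; production planning; hard capacities; approximation algorithms; cutting planes

## 1. INTRODUCTION

A plant with limited capacity meets a demand peak by building stock, paying for overtime, or passing orders to a neighbor. The value of a site therefore depends on the production plans of all sites over the whole horizon.

Romeijn, Sharkey, Shen, and Zhang [17] combined location and production planning for uncapacitated facilities, with each customer served by a single facility. They proved set cover hardness in general and obtained constant factors for three classes: facility-invariant linear costs, ordered linear costs, and seasonal demands. They observed that capacities call for splittable demands, since otherwise even feasibility is NP-hard, and they set the capacitated problem aside. This article takes it up.

There are $m$ facilities, $n$ customers, and $T$ periods. Customer $j$ has integer demand $d_{jt}$ in period $t$. Unit shipping costs $c$ form a metric on the facilities and customers, with zero distances allowed. Facility $i$ has opening cost $f_i\ge0$. In period $t$ it has production capacity $u_{it}$ and storage capacity $\bar I_{it}$, each an integer or infinite. Its production and holding cost functions $P_{it}$ and $H_{it}$ are nondecreasing and vanish at zero. The *capacitated facility location and production planning* (CFLPP) problem is

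$$\text{minimize}\quad \sum_i\Big(f_iy_i+\sum_t\big(P_{it}(p_{it})+H_{it}(I_{it})\big)\Big)+\sum_{i,j,t}c_{ij}x_{ijt}$$

subject to, for all $i,j,t$,

$$\sum_i x_{ijt}=d_{jt},\qquad I_{i,t-1}+p_{it}=\sum_jx_{ijt}+I_{it},\qquad I_{i0}=I_{iT}=0,$$

$$0\le p_{it}\le u_{it}y_i,\qquad 0\le I_{it}\le\bar I_{it},\qquad x_{ijt}\ge0,\qquad y_i\in\{0,1\}.$$

We assume that the data are rational and the instance is feasible, and we write OPT for its optimal value. Capacities exceeding the total demand are reduced to it. Each cost function is regarded as $+\infty$ beyond its capacity.

The facilities are *ordered* if they can be numbered so that $P_{it}\le P_{i't}$ and $H_{it}\le H_{i't}$ pointwise for all $t$ and all $i<i'$. This extends the ordering of [17] to capacities, and it places no condition on locations or opening costs. For example, plants of arbitrary sizes are ordered if their regular, overtime, and storage capacities are proportional to size and their unit costs are common. An instance is *convex* if all $P_{it}$ and $H_{it}$ are explicitly given convex piecewise linear functions with integer breakpoints.

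For $T=1$ the problem contains capacitated facility location. Pál et al. [16] gave the first constant factor for nonuniform capacities, and Bansal et al. [4] obtained the factor 5, both by local search. The natural linear relaxation has unbounded gap. An et al. [2] found a relaxation with constant gap, and Kao [13] improved its rounding. At a single location, Li [15] gave a constant factor for multi-item lot sizing with nonuniform capacities. Jiao and Ravi [12] and Byrka and Lewandowski [5] combine location with inventory held by customers. Elmachtoub et al. [9] rule out a constant factor, in the value-oracle model, for single sourcing with a common submodular facility cost. We know of no earlier constant factor for a model with opening costs, hard production capacities, and inventory at the facilities. Table 1 summarizes the closest results.

**TABLE 1.** Guarantees for related problems.

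| Reference | Problem | Factor |
|---|---|---|
| [4] | One period, hard capacities | 5 |
| [2], [13] | The same, relative to a linear relaxation | 288, 9.0927 |
| [17] | No capacities, single sourcing, ordered linear costs | 6 |
| [17] | No capacities, single sourcing, concave costs, seasonal demands | 1.52 |
| Theorem 3.8 | CFLPP, ordered convex costs | 160 |
| Theorem 4.2 | CFLPP, common stationary concave production cost, constant capacities, unlimited storage at common linear rates | 350 |

Like [2], we follow the scheme of Carr et al. [6]: given a fractional opening vector, either round it or cut it off. Our rounding ignores the demands, and it uses capacities and operating costs only through their order. All interaction between periods is handled by a new cut built from the dual prices of the rounded solution.

Section 2 shows that neither the ordering nor period-by-period splitting can simply be dropped. Section 3 treats convex costs, Section 4 treats setup costs, and Section 5 concludes.

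## 2. APPROXIMATING THE CFLPP PROBLEM WITH UNORDERED FACILITIES OR FIXED SHARES

Unweighted Set Cover, with elements $1,\dots,N$ and sets $S_1,\dots,S_M$, has no constant-factor approximation unless P = NP [8]. Without the ordering, the CFLPP problem contains it, by a variant of [17, Theorem 2.1]. Take zero shipping and production costs, unit opening costs, no storage, and one customer with unit demand in each of $N$ periods. Let $u_{it}=1$ if $t\in S_i$ and $u_{it}=0$ otherwise. The feasible sets of facilities are exactly the covers.

Relaxing the assignment variables of [17] literally gives the *fixed-share* problem, in which $x_{ijt}=d_{jt}x_{ij}$ for shares $x_{ij}$ independent of $t$. This problem is hard even for identical technologies.

**Theorem 2.1.** *An $\alpha$-approximation algorithm for the fixed-share problem yields a $2\alpha$-approximation algorithm for unweighted Set Cover. This holds even if production is free and all facilities have the same constant capacity and the same constant linear holding cost.*

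**Proof.** Put $u=3MN$, $W=M(u+3)$, and $F=MNW$. Take sites $0,\dots,M$ at pairwise distance 1.

- Each site $s\ge1$ has $W$ free facilities and one facility of cost $F$. All have capacity $u$, unlimited storage, and unit holding cost $MF$.
- There are periods $1,\dots,M$, followed by $MF$ extra periods.
- A local customer at each site $s\ge1$ demands $Wu$ in period $s$ and in every extra period.
- Each element $e$ is a customer at site 0. In period $s\le M$ it demands $3M$ if $e\in S_s$ and $W$ otherwise.

All other demands are zero. Given a cover of size $k$, open the free facilities and the paid facilities of the cover. Assign each element to a site covering it, assign each local customer to its own site, and divide every customer equally among the open facilities there. The load at a covering site $s$ is at most $(W+1)u$ in period $s$, and all other loads are at most $Wu$. The cost is at most $kF+MNW\le2kF$.

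Conversely, consider a solution of cost $Z<MF$. Total inventory is always below one unit. In period $s$, the local customer at $s$ receives less than one unit from other sites, because those shipments recur in all $MF$ extra periods. Hence in period $s$, site $s$ ships less than 2 units to elements if its paid facility is closed, and less than $u+2$ if it is open.

Each element $e$ has a share of at least $1/M$ at some site $s$. In period $s$ it receives at least 3 units from that site, and at least $u+3$ if $e\notin S_s$. So the paid facility is open and $e\in S_s$. This gives a cover of size at most $Z/F$. If $Z\ge MF$, the cover by all sets meets the same bound. ■

## 3. APPROXIMATING THE CFLPP PROBLEM WITH ORDERED CONVEX COSTS

Throughout this section the instance is convex and ordered, so smaller indices denote better facilities. For a vector $y$ and a set $X$ we write $y(X)=\sum_{i\in X}y_i$. Powers of two may have negative exponents.

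It is convenient to let customers also buy the product outside at a unit price $\Lambda>0$, to be fixed later. Let $Q(Y)$ be the least cost of meeting demand with the facilities in $Y$, excluding opening costs. This is a convex-cost flow problem with a source $0$, nodes $(i,t)$ and $(j,t)$, and the following arcs:

- *internal arcs* $0\to(i,t)$ and $(i,t)\to(i,t+1)$, forming the set $A_i$;
- *shipping arcs* $(i,t)\to(j,t)$;
- *purchase arcs* $0\to(j,t)$.

Write $C_a$ for the cost function of arc $a$.

The idea of the algorithm is as follows. An ordinary Benders cut credits each closed facility with its full profit at the current dual prices, which can be far too generous. We attach a radius $r_i$ to each closed facility. At prices well above $r_i$, better open facilities are nearby, and their profit pays for the credit. Lower prices are truncated to zero at $i$. The truncation weakens the bound near $i$, but any given arc is affected only by facilities of small total fractional weight.

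### 3.1. Rounding the Opening Variables

The first lemma is a primal-dual argument in the spirit of those for ordered services [18] and priority covering [7].

**Lemma 3.1.** *Let $V$ be a finite, totally ordered metric space with nonnegative weights $w$ and costs $f$. Suppose we are given sets $N_e\subseteq V$ with $w(N_e)\ge1$ and diameter at most $2r_e$, where each $r_e$ is zero or a power of two. In polynomial time we can find $O\subseteq V$ with $f(O)\le f\cdot w$ such that, for every $e$, some $o\in O$ satisfies $o\le\max N_e$ and lies within $4r_e$ of $N_e$.*

**Proof.** For each radius, scan the sets of that radius in nondecreasing order of $\max N_e$. Retain a set if it is disjoint from those already retained at that radius. Number the retained sets $N_1,\dots,N_k$ by nondecreasing radius.

For $e=1,\dots,k$, let $v_e$ be the least residual cost in $N_e$, attained at $i_e$, and subtract $v_e$ from the residual cost of every member of $N_e$. Initially the residual costs are $f$. Then start with $O=\emptyset$ and process $e=k,\dots,1$. If $O\cap N_e=\emptyset$, add $i_e$. Otherwise delete all but the smallest member of $O\cap N_e$.

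If $v_e>0$, then no $i_{e'}$ with $e'<e$ belongs to $N_e$, because its residual cost was already zero. Thus the final $O$ has at most one member in $N_e$. Every member of $O$ has residual cost zero, so

$$f(O)=\sum_ev_e|O\cap N_e|\le\sum_ev_e\,w(N_e)\le f\cdot w.$$

After step $e$ of the backward pass, $O$ has a member in $N_e$. Follow this member, replacing it by the smaller survivor whenever it is deleted. Retained sets of equal radius are disjoint, so there is no replacement at radius $r_e$ and at most one at each smaller radius. The total movement is at most $2(r_e/2+r_e/4+\cdots)=2r_e$.

Finally, a discarded set meets a retained set of the same radius and no larger maximum. This adds at most $2r_e$ to the distance. ■

The next lemma is due to Asinowski et al. [3]. We include its short proof.

**Lemma 3.2.** *Points are inserted one at a time at arbitrary positions of a list. For any $k\ge1$, in time polynomial in $k$ and the number of points, we can give some of the points one of $k$ colors so that at every stage any $3k-2$ consecutive points include all colors.*

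**Proof.** Color as the points arrive, keeping at least $k-1$ points between any two of the same color. Suppose an insertion creates a run of $3k-2$ points missing some color. The middle $k$ points carry each other color at most once, so one of them is uncolored. Give it the missing color. This breaks the run and preserves the spacing. ■

Now fix $y\in[0,1]^m$ and put

$$\delta=1/80,\qquad V=\{i:y_i<\delta\},\qquad w_i=y_i/\delta\quad(i\in V).$$

For $i\in V$, let $R_i$ be the least radius for which the set

$$N_i=\{i'\in V:\ i'\le i,\ c_{ii'}\le R_i\}$$

has $w(N_i)\ge1$. Put $R_i=\infty$ if there is no such radius. Let $r_i$ be $R_i$ rounded up to a power of two, with $r_i=R_i$ if $R_i\in\{0,\infty\}$.

**Lemma 3.3.** *In polynomial time we can find a set $Y$, containing every facility outside $V$, with $f(Y)\le(2/\delta)f\cdot y$ and the following property. For every power of two $r$, there is a map $\sigma_r$ from $\{i\notin Y:r_i\le r\}$ to $Y\cap V$ such that*

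$$\sigma_r(i)\le i,\qquad c_{i,\sigma_r(i)}\le10r,\qquad w(\sigma_r^{-1}(o))\le4\quad\text{for all }o.$$

**Proof.** Apply Lemma 3.1 to the sets $N_i$ with $r_i<\infty$. Each such $i$ obtains a facility $o(i)\in O$ with $o(i)\le i$ and $c_{i,o(i)}\le5r_i$. Partition the facilities $i\in V\setminus O$ with $r_i<\infty$ into groups according to $o(i)$.

In each group, make $\lfloor mw_i\rfloor$ copies of every member $i$. Arrange the copies in a list by facility index, insert them in nondecreasing order of $r_i$, and apply Lemma 3.2 with $k=m$. Take the color of least total cost, and *select* every facility that has a copy of that color. The selected facilities of all groups cost at most $\sum_{i\in V}f_iw_i$. Let $Y$ consist of these facilities, the set $O$, and the facilities outside $V$. The cost bound follows.

Fix $r$ and the group of $o\in O$, and consider only its members with $r_i\le r$. Map each unselected member to the last selected member preceding it in index order, or to $o$ if there is none. All these facilities lie within $5r$ of $o$, which gives the distance bound.

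The copies of the facilities with a common image form a run without the chosen color, at the stage when all copies with $r_i\le r$ have been inserted. There are fewer than $3m$ such copies, so these facilities have weight at most $(3m+m)/m=4$. No facility is an image in two groups. ■

### 3.2. A Lower Bound from Truncated Prices

Compute an optimal flow $\xi$ for $Q(Y)$. By the optimality conditions for convex-cost flows [1], we also obtain node prices $\pi$ with $\pi_0=0$ and the following property. If $\Delta_a$ is the price at the head of $a$ minus the price at its tail, then

$$g_a:=\Delta_a\xi_a-C_a(\xi_a)=C_a^*(\Delta_a),\qquad\text{where } C_a^*(\Delta)=\max_{p\ge0}\{\Delta p-C_a(p)\}. \tag{1}$$

The profit $g_a$ is nonnegative, and it is zero on shipping and purchase arcs. For $i\notin Y$, define $\pi_{it}=\max_j(\pi_{jt}-c_{ij})$. By (1) and the triangle inequality,

$$\pi_{jt}\le\pi_{it}+c_{ij}\ \text{ for all } i,j,t,\qquad \pi_{ot}\ge\pi_{it}-c_{io}\ \text{ for } o\in Y,\ i\notin Y. \tag{2}$$

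For an arc $a$ with head $(v,t)$, let

$$X_a=\{i\notin Y:\ 52c_{vi}+2(\pi_{vt}-13r_i)^+<\pi_{vt}\}.$$

These are the facilities whose truncation will lower the price at the head of $a$.

**Lemma 3.4.** *For every arc $a$, $y(X_a)\le\delta$.*

**Proof.** Suppose $X_a$ is nonempty, and let $i$ be its largest member. If $r_i=\infty$, the members of $V$ up to $i$ have total weight less than 1, and we are done. Otherwise, for every $i'\in X_a$,

$$52c_{vi'}<\pi_{vt}\qquad\text{and}\qquad 52c_{vi}<26r_i-\pi_{vt}.$$

Adding these gives $c_{ii'}<r_i/2\le R_i$. The minimality of $R_i$ now implies $w(X_a)<1$. ■

Let $G_i(q)$ be the least internal cost at which facility $i$ can deliver the output vector $q\in\mathbb R^T_+$. Its profit at prices $\beta$ is

$$\Pi_i(\beta)=\max_{q\ge0}\{\beta\cdot q-G_i(q)\}.$$

This is the value of a linear program. It is nondecreasing in $\beta$ and, by the ordering, nonincreasing in $i$.

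For $i\notin Y$ and a power of two $r$, let $T_{ir}=\{t:13r<\pi_{it}\le26r\}$. Let $\beta^{ir}$ equal $3r/2$ on $T_{ir}$ and zero elsewhere, and put

$$\Gamma_i=18\sum_{r\ge r_i}\Pi_i(\beta^{ir}).$$

The sum runs over powers of two and has at most $T$ nonzero terms.

**Lemma 3.5.** *(a) For $i\notin Y$ and $q\ge0$,*

$$\sum_{t:\,\pi_{it}>13r_i}\pi_{it}q_t\le\Gamma_i+18G_i(q).$$

*(b) Moreover,*

$$\sum_{i\notin Y}y_i\Gamma_i\le72\delta\sum_{o\in Y\cap V}\sum_{a\in A_o}g_a.$$

**Proof.** Both parts use the fact that a convex function vanishing at zero is superadditive on $\mathbb R_+$.

(a) We may assume $G_i(q)<\infty$. Let $q^r$ be the restriction of $q$ to $T_{ir}$. Decompose an optimal internal flow for $q$ into paths, and group the paths by their final periods. Superadditivity and monotonicity of the arc costs give $\sum_rG_i(q^r)\le G_i(q)$. Since $26r\le18\cdot3r/2$, the left side of (a) is at most

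$$18\sum_{r\ge r_i}\beta^{ir}\cdot q^r\le18\sum_{r\ge r_i}\big(\Pi_i(\beta^{ir})+G_i(q^r)\big)\le\Gamma_i+18G_i(q).$$

(b) Let $\varphi_r(\lambda)$ be the length of $(3r/2,3r]\cap(-\infty,\lambda]$. Fix $o\in Y$, and write $\varphi_r(\pi_o)$ for the vector $(\varphi_r(\pi_{ot}))_t$. For $a\in A_o$, let $\Delta_a^r$ be the price difference across $a$ after $\varphi_r$ is applied at both ends.

Any internal flow $\zeta$ with output $q$ satisfies $\varphi_r(\pi_o)\cdot q=\sum_{a\in A_o}\Delta^r_a\zeta_a$, by flow conservation. Hence $\Pi_o(\varphi_r(\pi_o))\le\sum_{a\in A_o}C_a^*(\Delta_a^r)$.

The function $C_a^*$ is convex, nondecreasing, and zero on $(-\infty,0]$. If $\Delta_a\le0$, then all $\Delta_a^r\le0$. Otherwise the $\Delta_a^r$ are nonnegative and sum to at most $\Delta_a$, because the intervals $(3r/2,3r]$ are disjoint. In both cases $\sum_rC_a^*(\Delta_a^r)\le g_a$. Therefore

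$$\sum_r\Pi_o(\varphi_r(\pi_o))\le\sum_{a\in A_o}g_a. \tag{3}$$

Now let $i\notin Y$, $r\ge r_i$, and $o=\sigma_r(i)$. For $t\in T_{ir}$, (2) gives $\pi_{ot}>13r-10r=3r$. Thus $\beta^{ir}\le\varphi_r(\pi_o)$, and since $o\le i$,

$$\Pi_i(\beta^{ir})\le\Pi_o(\varphi_r(\pi_o)).$$

Multiply by $18y_i=18\delta w_i$ and sum over $i$ and $r$. The bound $w(\sigma_r^{-1}(o))\le4$ and (3) complete the proof. ■

Inequality (3) is what allows a different map $\sigma_r$ at each price level: profits earned in disjoint price bands can be added.

We can now state the cut. For $z\in\mathbb R^m$, define the affine function $L$ by

$$54L(z)=\sum_aC_a(\xi_a)\big(1-53z(X_a)\big)+\sum_{o\in Y\cap V}\sum_{a\in A_o}g_a\big(1-z_o-z(X_a)\big)-\sum_{i\notin Y}\Gamma_iz_i. \tag{4}$$

**Lemma 3.6.** *If $z$ is the indicator vector of any set $Y^*$ of facilities, then $L(z)\le Q(Y^*)$.*

**Proof.** Let $B=Y^*\setminus Y$. For a facility or customer $v$ and a real number $\lambda$, define

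$$\psi_v(\lambda)=\min\Big\{\lambda,\ \min_{i\in B}\big[52c_{vi}+2(\lambda-13r_i)^+\big]\Big\}.$$

This function is nondecreasing and 2-Lipschitz in $\lambda$, is 52-Lipschitz in $v$, and satisfies $\psi_v(0)=0$.

Set $\pi'_{vt}=\psi_v(\pi_{vt})$ and $\pi'_0=0$, and let $\Delta'_a$ denote the new price differences. Then $\pi'\le\pi$, with equality at the head of $a$ if $z(X_a)=0$. Thus

$$z(X_a)=0\quad\Longrightarrow\quad\Delta'_a\ge\Delta_a. \tag{5}$$

Let $\xi^*$ be an optimal flow for $Q(Y^*)$, and view both flows in the network of all facilities. They meet the same demands, so

$$\sum_a\Delta'_a(\xi_a-\xi^*_a)=0. \tag{6}$$

We bound the terms of (6) from below.

*Shipping arcs.* Let $a$ lead from $(i,t)$ to $(j,t)$. By (2) and the properties of $\psi$, we have $\Delta'_a\le54c_{ij}$. If $\xi_a>0$, then $\Delta_a=c_{ij}\ge0$, and so $\Delta'_a\ge-52c_{ij}$. Together with (5), this gives

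$$\Delta'_a(\xi_a-\xi_a^*)\ge C_a(\xi_a)\big(1-53z(X_a)\big)-54C_a(\xi^*_a). \tag{7}$$

*Purchase arcs.* Here $\Delta'_a\le\Delta_a\le\Lambda$. If $\xi_a>0$, then $\Delta_a=\Lambda$ and $\Delta_a'\ge0$. So (7) holds again.

*Internal arcs of $o\in Y$.* The same function $\psi_o$ acts at both ends, so $\Delta'_a=\theta\Delta_a$ with $0\le\theta\le2$. Take $\theta=1$ if $\Delta_a=0$. By (1), and because $\xi_a^*=0$ when $z_o=0$,

$$\Delta_a\xi_a=C_a(\xi_a)+g_a,\qquad\Delta_a\xi^*_a\le C_a(\xi_a^*)+g_az_o.$$

Consequently

$$\Delta'_a(\xi_a-\xi^*_a)\ge\theta C_a(\xi_a)+\theta g_a(1-z_o)-2C_a(\xi^*_a).$$

If $\Delta_a<0$, then $\xi_a=0$ and $g_a=0$. Otherwise (5) shows that $\theta\ge1$ whenever $z(X_a)=0$. In both cases (7) holds, and it remains true when $g_a(1-z_o-z(X_a))$ is added to its right side. We use this stronger form for $o\in V$.

*Internal arcs of $i\in B$.* Here $\xi=0$. If $q$ is the output of $i$ under $\xi^*$, these arcs contribute $-\sum_t\pi'_{it}q_t$ in total. We have $\pi'_{it}\le\pi_{it}$ always, and $\pi'_{it}\le0$ when $\pi_{it}\le13r_i$. By Lemma 3.5(a), the contribution is at least

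$$-\Gamma_i-18\sum_{a\in A_i}C_a(\xi_a^*).$$

All other arcs carry no flow. Summing these bounds in (6) yields $0\ge54L(z)-54Q(Y^*)$. ■

**Theorem 3.7.** *For an ordered convex instance and any rational $y\in[0,1]^m$, we can compute in polynomial time a set $Y$ and an affine function $L$ such that $L$ is at most $Q$ at every 0–1 vector, and*

$$f(Y)\le160\,f\cdot y,\qquad Q(Y)\le160\,L(y).$$

**Proof.** By Lemmas 3.3 and 3.6, only the last inequality remains. Substitute $z=y$ in (4), and use Lemma 3.4, Lemma 3.5(b), and $y_o<\delta$ for $o\in V$. This gives

$$54L(y)\ge(1-53\delta)Q(Y)+(1-74\delta)\sum_{o\in Y\cap V}\sum_{a\in A_o}g_a\ge\tfrac{27}{80}\,Q(Y).\qquad■$$

### 3.3. The Approximation Algorithm

Scale the costs so that opening costs, distances, and slopes are integers. Let $Z$ be the cost of the best CFLPP solution that opens every facility, and put $\Lambda=160Z+1$. Every $Q(Y)$ is then an integer and is attained by an integral flow. For an integer target $\gamma$, run the following procedure.

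---

**Round-or-Cut Algorithm**

**Step 0:** Start the ellipsoid method on $[0,1]^m$.

**Step 1:** If the method reports infeasibility, reject $\gamma$. Otherwise compute $Y$ and $L$ from its current point $y\in[0,1]^m$.

**Step 2:** If $f\cdot y+L(y)\le\gamma$, return $Y$. Otherwise give the method the violated inequality $f\cdot z+L(z)\le\gamma$ and go to Step 1.

---

**Theorem 3.8.** *There is a deterministic polynomial-time 160-approximation algorithm for the CFLPP problem with ordered convex costs.*

**Proof.** The function $L$ depends on $y$ only through $Y$, $V$, and the radii $r_i$. The possible inequalities therefore form a finite family, and each has encoding length polynomial in the input. They define a polytope in $[0,1]^m$.

Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or proves it empty in polynomial time [10]. Until it returns, our procedure supplies valid separating inequalities. So it stops in polynomial time, and it rejects $\gamma$ only if the polytope is empty.

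By Lemma 3.6, the polytope is nonempty whenever $\gamma\ge\gamma^*:=\min_Y(f(Y)+Q(Y))$. Note that $\gamma^*\le\mathrm{OPT}\le Z$. Binary search on $\{0,\dots,Z\}$ thus finds an accepted $\gamma\le\gamma^*$. By Theorem 3.7, the returned set satisfies

$$f(Y)+Q(Y)\le160\gamma\le160\,\mathrm{OPT}<\Lambda.$$

An integral optimal flow for $Y$ therefore buys nothing outside, and it is a feasible CFLPP solution. ■

**Corollary 3.9.** *If the facilities of a convex instance are given as $k$ families, each of them ordered, there is a $160k$-approximation algorithm.*

**Proof.** Define the radii and apply Lemma 3.3 within each family, with $\delta=1/(80k)$. The union $Y$ costs at most $160k\,f\cdot y$. Applying Lemma 3.4 to each family gives $y(X_a)\le1/80$. Lemmas 3.5 and 3.6 are unchanged, so $Q(Y)\le160L(y)$ still holds. Proceed as in Theorem 3.8 with $\Lambda=160kZ+1$. ■

## 4. APPROXIMATING THE CFLPP PROBLEM WITH SETUP COSTS

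We now allow economies of scale in production, under the following assumptions.

1. Facility $i$ has capacity $u_i\ge1$ in every period and unlimited storage.
2. Holding costs are $H_{it}(I)=h_tI$.
3. Up to capacity, $P_{it}(p)=P(p)+b_tp$. Here $P(0)=0$ and $P(p)=\min_\ell(K_\ell+\kappa_\ell p)$ for $p>0$, for a given list of nonnegative pairs $(K_\ell,\kappa_\ell)$.
4. The rates $b_t,h_t$ are nonnegative and nonspeculative: $b_t+h_t\ge b_{t+1}$.

A single pair $(K,0)$ gives the usual setup cost. The function $P$ is nondecreasing and subadditive, and $P(p)/p$ is nonincreasing.

Replacing $h_t$ by $h_t+b_t-b_{t+1}$ and then $b_t$ by zero lowers the cost of every solution by the same amount $\sum_{j,t}b_td_{jt}\ge0$. So we may assume $b=0$. Put $h(s,t)=\sum_{s\le\tau<t}h_\tau$, which is zero for $s\ge t$. We call a pair $(i,s)$ a *slot*, and a pair $e=(j,t)$ with $d_e:=d_{jt}>0$ a *demand*.

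We combine two relaxations. One keeps the capacities and linearizes $P$. The other, the *hub problem*, keeps $P$ and drops capacities and facility opening costs. Following Hajiaghayi et al. [11], it has one copy of each slot for each piece of $P$. Thus a hub $k=(i,s,\ell)$ can be bought for $K_\ell$, and it serves any demand $(j,t)$ with $t\ge s$ at unit cost $c_{ij}+h(s,t)+\kappa_\ell$.

**Lemma 4.1.** *In polynomial time we can find a solution of the hub problem of cost at most $10\,\mathrm{OPT}$ that assigns each demand to one hub.*

**Proof.** Solve the standard facility location relaxation, with purchase variables $z_k$ and assignment fractions $x_{ke}\le z_k$. Its value is at most OPT, since any CFLPP solution decomposes into flows from slots to demands.

We filter as in [19]. Let $\bar c_e$ be the average unit cost of demand $e$, and let $N_e$ be the set of hubs that can serve $e$ at unit cost at most $\rho_e=10\bar c_e/9$. Markov's inequality gives $z(N_e)\ge1/10$.

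Place hub $(i,s,\ell)$ at $(i,h(1,s),\kappa_\ell)$ and demand $(j,t)$ at $(j,h(1,t),0)$, and add the distances in the three coordinates. In this metric, every permitted unit cost equals the corresponding distance. Order the hubs by period. Apply Lemma 3.1 with $w=10z$ and with $r_e$ equal to $\rho_e$ rounded up to a power of two, or zero if $\rho_e=0$.

The chosen hubs cost at most ten times the fractional purchase cost. Each demand $e=(j,t)$ has a chosen hub of period at most $t$ within distance $\rho_e+4r_e\le9\rho_e=10\bar c_e$. ■

To combine the relaxations, we arrange that each partly used slot is paid for by a full slot or by hubs. A similar use of extreme points appears in Levi et al. [14] for a single period.

**Theorem 4.2.** *Under assumptions 1–4, there is a deterministic polynomial-time 350-approximation algorithm for the CFLPP problem.*

**Proof.** Let $\mu_i=P(u_i)/u_i$, and replace the production cost of facility $i$ by $\mu_ip$. This does not increase it on $[0,u_i]$. The resulting instance is convex, and it is ordered by decreasing capacity. Theorem 3.8 gives a set $Y$ and a plan with total cost $Z_1\le160\,\mathrm{OPT}$ in this instance.

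Take also the solution of Lemma 4.1. Let hub $k$ have facility $i_k$, period $s_k$, and total assigned demand $D_k$. For a demand $e=(j,t)$ assigned to $k$, put $\eta_e=c_{i_kj}+h(s_k,t)$. Then

$$Z_2:=\sum_kP(D_k)+\sum_ed_e\eta_e\le10\,\mathrm{OPT}.$$

Consider the transportation problem in which each slot $(i,s)$ with $i\in Y$ has capacity $u_i$ and may serve any demand $(j,t)$ with $t\ge s$. If that demand is assigned to hub $k$, the unit cost is

$$\hat c=\mu_i+c_{ii_k}+h(s,s_k).$$

Since $\hat c\le\mu_i+c_{ij}+h(s,t)+\eta_e$, the optimal value $\hat Z$ satisfies

$$\hat Z\le Z_1-f(Y)+\sum_ed_e\eta_e. \tag{8}$$

Among the optimal solutions, choose one that minimizes $\sum_{i,s}s\,p_{is}$, where $p_{is}$ is the load of slot $(i,s)$. Call a slot *full* if $p_{is}=u_i$ and *partial* if $0<p_{is}<u_i$. A partial slot is *late* if it serves a demand whose hub has $s_k<s$, and *early* otherwise.

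If $(i,s)$ is late, then $(i,s-1)$ is full. Otherwise some flow could move to $(i,s-1)$ at the same cost $\hat c$, contrary to our choice. Thus the late slots cost no more in production than the full slots.

The early slots supply each hub $k$ with some amount $D'_k\le D_k$. Form a second transportation problem between the early slots and the hubs. It has requirements $D_k'$, slot capacities $u_i$, costs $\hat c$, and arcs wherever $s\le s_k$. Replace the flows of the early slots by an optimal extreme point of this problem. The cost does not increase. The new flows can be distributed to individual demands, because a slot with $s\le s_k$ may serve every demand of hub $k$. All other slots are unaffected.

No connected component of the support of this extreme point contains two partial slots, since flow could otherwise be shifted in either direction along a path between them. The load of a partial slot is at most the sum of the $D_k$ in its component. By monotonicity and subadditivity of $P$, these partial slots cost at most $\sum_kP(D_k)$ in total.

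A full slot costs exactly $\mu_ip_{is}$. So the true production cost of the final plan is at most

$$2\sum_{i,s}\mu_ip_{is}+\sum_kP(D_k).$$

Each unit incurs shipping and holding cost $c_{ij}+h(s,t)\le\hat c-\mu_i+\eta_e$. The plan respects all capacities, and by (8) its total cost is at most

$$f(Y)+2\hat Z+Z_2\le2Z_1+3Z_2\le350\,\mathrm{OPT}.\qquad■$$

## 5. SUMMARY AND CONCLUDING REMARKS

When demands may be split period by period, location and production planning under hard capacities has a constant-factor approximation for ordered facilities with convex piecewise linear costs, whatever the demand pattern and the length of the horizon. The same holds with setup costs under the assumptions of Section 4. Unordered facilities and fixed shares each lead to set cover hardness.

The constants are large, and we do not expect them to be tight. Theorem 4.2 does not cover setup costs that vary by period or by facility. It also does not address the question in [17] about setup costs under single sourcing. Another open case is demand that is revealed gradually. The proof of Lemma 3.6 compares the prices at the two ends of an arc, and this comparison fails when one inventory decision feeds several future scenarios.
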